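# The curse of dimensionality on persistence diagrams at every sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiraoka, Imoto, Kanazawa and Liu proved that high-dimensional noise destroys the persistence diagram of a fixed number $n$ of points, and left open the case in which $n$ grows with the dimension $d$. We determine the bottleneck error in that case up to constant factors, for the Rips and Čech filtrations and in every degree. The result holds for sub-Gaussian noise when $\log n=O(d)$, and for Gaussian noise at every growth rate of $n$. The Rips error in positive degree, which is bounded for fixed $n$, has order $\sqrt{\log n}$ up to exponential sample sizes. For Gaussian noise the error diverges, in both filtrations, exactly when $\log n=o(d^2\log^2 d)$. We also find the asymptotic error after normalized principal component analysis: it is that of the empty diagram.

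## 1 Introduction

### 1.1 Background

Let $X$ be a finite subset of a Euclidean space. A simplex $\sigma\subseteq X$ enters the Rips filtration at time $\operatorname{diam}(\sigma)/2$. It enters the Čech filtration at time $\operatorname{rad}(\sigma)$, the radius of its smallest enclosing ball.

For either filtration $(\mathcal K_r)_{r\ge0}$, we write $\mathrm D_N(X)$ for the persistence diagram in degree $N$, using reduced homology over an arbitrary field. Births are entry times of $N$-simplices and deaths are entry times of $(N+1)$-simplices. The rank of $H_N(\mathcal K_r)\to H_N(\mathcal K_{r'})$ counts the points born by time $r$ that die after time $r'$.

Let $\operatorname{Pers}_N(X)$ be the largest persistence (death minus birth) in $\mathrm D_N(X)$, and let $\operatorname{Ext}_N(X)$ be the last death time. Both are zero for an empty diagram. We compare diagrams in the supremum norm by the bottleneck distance $d_B$, which allows matching to the diagonal, and by the Hausdorff distance $d_H$, which ignores the diagonal.

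### 1.2 Motivation

Hiraoka, Imoto, Kanazawa and Liu [12] add independent noise to each coordinate of a cloud of $n$ points and let $d\to\infty$ with $n$ fixed. They find two kinds of failure. For the Rips filtration in positive degree, the bottleneck error is $O_{\mathbb P}(1)$ but does not vanish. For the Čech filtration it is unbounded and $O_{\mathbb P}(\sqrt d)$. They also show that normalized principal component analysis (PCA) keeps both the bottleneck and the Hausdorff error bounded in the Rips case.

Their list of open problems includes letting $n\to\infty$ with $d/n\to\infty$ (problem (5)), finding the exact effect of normalized PCA (problem (1)), and treating PCA for the Čech filtration (problem (4)). We address the first of these without the restriction $d/n\to\infty$, and the other two for growing $n$.

### 1.3 Related work

Damrich, Berens and Kobak [10] also exhibit the failure of Euclidean persistent homology under high-dimensional noise. Sansford, Whiteley and Rubin-Delanchy [16] allow $n$ to grow, in a model whose signal is spread over the coordinates. They use concentration of inner products to bound the error of rescaled diagrams from above when an effective dimension dominates $\log n$. Our Proposition 3.1 is a routine bound of the same kind. The main work here lies in the lower bounds and in the range $\log n\gg d$.

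Ababneh and Kahle [1] estimate the largest death-to-birth ratio in the clique filtration with independent edge weights, and interpret it as a curse of dimensionality. That result does not transfer to the present model, where the lengths of adjacent edges remain correlated as $d\to\infty$. We borrow their use of simplices without cofaces to certify persistence, together with the face counting of Kahle [13].

In fixed dimension, extreme death-to-birth ratios are studied in [6, 7]. For Gaussian samples in fixed dimension, Penrose [15] showed that the longest edge of the minimal spanning tree is asymptotic to $(d-1)\log\log n/\sqrt{2\log n}$. Adler, Bobrowski and Weinberger [2] showed that such samples form a contractible core, which eventually hides any bounded signal. Our results locate the sample size at which this happens when $d$ grows.

### 1.4 Settings

The original point cloud is $P=\{x_1,\dots,x_n\}\subset\mathbb R^s\times\{0\}\subset\mathbb R^d$. The noise point cloud is $E=\{e_1,\dots,e_n\}$, whose $nd$ coordinates are independent with a fixed absolutely continuous law $\mu$ of mean zero and variance $\nu$. The observed point cloud $P'$ consists of the points $x_i'=x_i+e_i$.

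This is the model of [12], except that now $d\to\infty$ and $n=n(d)\to\infty$. The deterministic cloud $P$ may change arbitrarily with $d$, subject to $\|x_i\|\le L$. The numbers $s$, $L$ and the degree $N$ are fixed. We use two alternative hypotheses.

- **(S)** $\mu$ is sub-Gaussian and $\log n\le Kd$ for a constant $K$.
- **(G)** $\mu$ is Gaussian, with no restriction on the growth of $n$.

Positive constants $c,C$ may depend on $\mu,s,L,N,K$, and may change from line to line. "With high probability" (w.h.p.) means with probability tending to one. We write $X\asymp Y$ if $cY\le X\le CY$. Throughout, $\ell=\log n$.

### 1.5 Our contributions

The errors are governed by two functions:
$$
\Phi=\frac{d\log(1+\ell/d)}{\sqrt{\ell}},\qquad
\Psi=\frac{d\log(2+\ell/d)}{\sqrt{d+\ell}}.
$$
If $\ell=O(d)$, then $\Phi\asymp\sqrt{\log n}$ and $\Psi\asymp\sqrt d$. If $\ell\ge2d$, both have order $d\log(\ell/d)/\sqrt\ell$.

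**Main Result A** (Theorem 3.8). *Assume (S) or (G). For the Rips filtration, w.h.p.*
$$
d_B(\mathrm D_N(P),\mathrm D_N(P'))\asymp
\begin{cases}\operatorname{Pers}_0(P)+\Psi,&N=0,\\ \operatorname{Pers}_N(P)+\Phi,&N\ge1.\end{cases}
$$

**Main Result B** (Theorem 3.8). *Assume (S) or (G). For the Čech filtration and every $N\ge0$, w.h.p.*
$$
d_B(\mathrm D_N(P),\mathrm D_N(P'))\asymp\operatorname{Pers}_N(P)+\Psi .
$$
*If $\log n=o(d)$, then w.h.p.*
$$
d_B(\mathrm D_N(P),\mathrm D_N(P'))=\frac{\sqrt{\nu d}}2\left(\sqrt{\frac{N+1}{N+2}}-\sqrt{\frac N{N+1}}\right)+O(\sqrt{\log n}).\tag{1.1}
$$

For $\log n=O(d)$, the lower bounds on the order need only a finite fourth moment of $\mu$. Holding $n$ constant in $\Phi$ and $\Psi$ gives the orders $1$ and $\sqrt d$ of [12].

Thus the boundedness of the Rips error is special to bounded samples, and is lost however slowly $n$ grows. For Gaussian noise the error becomes bounded again only when $\log n$ reaches order $d^2\log^2d$ (Theorem 3.10).

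**Main Result C** (Theorem 4.2). *Assume (G), and suppose that the eigenvalues of the sample covariance matrix of $P\subset\mathbb R^s$ are bounded away from zero. Let $\hat P$ be obtained from $P'$ by normalized PCA with $s$ components. For both filtrations and every $N\ge0$, w.h.p.*
$$
d_B(\mathrm D_N(P),\mathrm D_N(\hat P))=\tfrac12\operatorname{Pers}_N(P)+O\!\left(\frac{\log\log n}{\sqrt{\log n}}\right).
$$

The leading term is the distance from $\mathrm D_N(P)$ to the empty diagram. For large samples, normalized PCA bounds the error by removing all topological features.

### 1.6 Organization

Section 2 collects geometric and probabilistic tools. Section 3 proves Main Results A and B and classifies the resulting inconsistency. Section 4 treats normalized PCA, and Section 5 lists remaining questions. Appendix A proves an entropy estimate needed for the lower bound.

## 2 Preliminaries

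### 2.1 Stability and comparison of diagrams

**Theorem 2.1** ([9]). *For finite $X,Y\subset\mathbb R^d$ and either filtration, $d_B(\mathrm D_N(X),\mathrm D_N(Y))$ is at most the Euclidean Hausdorff distance between $X$ and $Y$.*

Comparison with the empty diagram gives the first inequality below, and matching every point to the diagonal gives the second:
$$
\tfrac12|\operatorname{Pers}_N(X)-\operatorname{Pers}_N(Y)|\le d_B(\mathrm D_N(X),\mathrm D_N(Y))\le\tfrac12\max\{\operatorname{Pers}_N(X),\operatorname{Pers}_N(Y)\}.\tag{2.1}
$$
A non-empty diagram is at Hausdorff distance $\operatorname{Ext}_N$ from $\{(0,0)\}$. Hence, if both diagrams are non-empty,
$$
|d_H(\mathrm D_N(X),\mathrm D_N(Y))-\operatorname{Ext}_N(Y)|\le\operatorname{Ext}_N(X).\tag{2.2}
$$
In our setting, $\operatorname{Pers}_N(P)\le\operatorname{Ext}_N(P)\le L$.

### 2.2 Geometric bounds on births and deaths

Put $a_k=\sqrt{k/(2k+2)}$. This sequence is strictly increasing.

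**Lemma 2.2.** *Let $\sigma$ have $k+1\ge2$ points, and let $\operatorname{rms}(\sigma)$ be the root mean square of its edge lengths. Then $a_k\operatorname{rms}(\sigma)\le\operatorname{rad}(\sigma)\le a_k\operatorname{diam}(\sigma)$.*

*Proof.* The upper bound is Jung's theorem in the affine hull of $\sigma$. The mean squared distance from a point to the vertices is smallest at the centroid, where it equals $a_k^2\operatorname{rms}(\sigma)^2$. This gives the lower bound. ∎

**Lemma 2.3.** *Let $\mathcal K\subseteq\mathcal K'$ be finite complexes and $N\ge1$. Let $\mathcal F$ be a set of $N$-simplices of $\mathcal K$, none contained in an $(N+1)$-simplex of $\mathcal K'$. Let $\partial\mathcal F$ be the set of their $(N-1)$-faces. If $|\mathcal F|>|\partial\mathcal F|$, then $H_N(\mathcal K)\to H_N(\mathcal K')$ is non-zero.*

*Proof.* By counting dimensions, $\mathcal F$ supports a non-zero cycle. Every boundary in $\mathcal K'$ has coefficient zero on each member of $\mathcal F$. ∎

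Define the convexity defect
$$\delta(X)=\max_{y\in\operatorname{conv}X}\operatorname{dist}(y,X).$$
It does not increase under linear maps of norm at most one. It changes by at most $2\varepsilon$ if every point moves by at most $\varepsilon$. Bounds of the following type are known [3, 4]; we include a proof.

**Lemma 2.4.** *For both filtrations and all $N$, $\operatorname{Ext}_N(X)\le4\delta(X)$.*

*Proof.* Write $\delta=\delta(X)$. For $r\ge\delta$, the union of the closed $r$-balls around $X$ contains $\operatorname{conv}X$. Nearest-point projection onto $\operatorname{conv}X$ does not increase the distance to any point of $X$. The union therefore deformation retracts onto $\operatorname{conv}X$ along segments, and the Čech complex is contractible by the nerve theorem.

For the Rips filtration, insert edges one at a time in order of length. Suppose that $pq$ has length $t>8\delta$, and choose $z\in X$ at distance less than $t/8$ from its midpoint. Every common neighbor of $p$ and $q$ lies within $\sqrt3\,t/2$ of the midpoint. Since $\sqrt3/2+1/8<1$, the vertex $z$ is already adjacent to $p$, to $q$ and to all their other common neighbors.

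The link of $pq$ is thus a cone, so the new clique complex collapses onto the old one. For $r\ge4\delta$ the Rips complex is therefore homotopy equivalent to the full simplex. ∎

### 2.3 Estimates for high-dimensional random vectors

**Proposition 2.5.** *The following standard inequalities hold for $t\ge0$.*

1. *([17, Theorem 3.1.1]) If $\mu$ is sub-Gaussian, then $\mathbb P\big(\big|\|e_1-e_2\|-\sqrt{2\nu d}\big|>t\big)\le2e^{-ct^2}$.*
2. *([8]) A standard Gaussian vector $g\in\mathbb R^d$ satisfies $\mathbb P(\|g\|\ge\sqrt d+t)\le e^{-t^2/2}$.*
3. *([11]) Let $G$ be an $a\times b$ standard Gaussian matrix. With probability at least $1-2e^{-t^2/2}$, all unit vectors $u$ satisfy $\big|\|Gu\|-\sqrt a\big|\le\sqrt b+t$.*
4. *(Efron–Stein [8]) If $S$ is a square-integrable function of independent variables, and $S^{(i)}$ is obtained by resampling the $i$-th one, then $\operatorname{Var}S\le\frac12\sum_i\mathbb E(S-S^{(i)})^2$.*

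We also use the volume bound: a $\rho$-separated subset of a ball of radius $R$ in $\mathbb R^k$ has at most $(1+2R/\rho)^k$ points.

## 3 Order of the curse of dimensionality on persistence diagrams

We first determine the orders of $\operatorname{Pers}_N(P')$ and $\operatorname{Ext}_N(P')$, and then compare the observed diagram with the original one.

### 3.1 Asymptotic behavior of the observed persistence diagram

#### 3.1.1 At most exponentially many points

**Proposition 3.1.** *Assume (S). Then w.h.p. $\operatorname{Ext}_N(P')\le C\sqrt d$ for both filtrations, and $\operatorname{Pers}_N(P')\le C\sqrt\ell$ for the Rips filtration with $N\ge1$. If $\ell=o(d)$, then for the Čech filtration w.h.p.*
$$\operatorname{Pers}_N(P')=(a_{N+1}-a_N)\sqrt{2\nu d}+O(\sqrt\ell).$$

*Proof.* Let $\Delta=\max_{i<j}\big|\|x_i'-x_j'\|-\sqrt{2\nu d}\big|$. Proposition 2.5(1) and a union bound give $\Delta\le C\sqrt\ell+2L$ w.h.p.

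Every simplex of dimension $k\ge1$ enters the Rips filtration within $\Delta/2$ of $\sqrt{2\nu d}/2$. By Lemma 2.2, it enters the Čech filtration within $\Delta$ of $a_k\sqrt{2\nu d}$. All assertions follow once the Čech diagram is known to be non-empty for $\ell=o(d)$. In that case $\Delta=o(\sqrt d)$, so the filtration passes through the full $N$-skeleton, whose $N$-th Betti number is $\binom{n-1}{N+1}>0$. ∎

**Remark 3.2.** For fixed $n\ge N+2$ and a finite fourth moment, $\Delta=O_{\mathbb P}(1)$. The same proof then gives the Čech persistence with error $O_{\mathbb P}(1)$, compared with $o_{\mathbb P}(\sqrt d)$ in [12].

For the lower bound we look for unusually small $N$-simplices. They must be common enough to outnumber their facets, yet have no cofaces until much later. We select them by an exponential change of measure.

Let $N\ge1$ and $m=N+1$. For $\beta\ge0$, let $Q_\beta$ be the probability measure on $\mathbb R^m$ whose density with respect to $\mu^{\otimes m}$ is
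$$
w_m(\xi)=Z_\beta^{-1}e^{-\beta H(\xi)},\qquad H(\xi)=\sum_{i<j}(\xi_i-\xi_j)^2 .
$$
Write $\mathbb E_\beta$ for its expectation, and $w_j$ for the density of $(\xi_1,\dots,\xi_j)$ with respect to $\mu^{\otimes j}$. Define
$$
I_j=\mathbb E_\beta\log w_j,\qquad A(\beta)=I_m-I_{m-1},\qquad v(\beta)=\mathbb E_\beta(\xi_1-\xi_2)^2,
$$
$$
z(\xi)=\int\exp\Big(-\frac{\beta N}{m}\sum_{j=1}^m(\zeta-\xi_j)^2\Big)\,\mu(\mathrm d\zeta).
$$

**Lemma 3.3.** *Suppose that $\mu$ has a finite fourth moment, and let $K>0$. There are $\beta_0,\kappa,C>0$ such that $A$ is continuous on $[0,\beta_0]$, $A(\beta_0)\ge K$, and the following hold for $0\le\beta\le\beta_0$.*

1. *$0\le A(\beta)\le C\beta^2$, and $I_j\le jA(\beta)$ for $1\le j\le m$.*
2. *$\beta Nv(\beta)+\mathbb E_\beta\log z\le-A(\beta)-\kappa\beta^2$.*
3. *$C^{-1}\le v(\beta)\le C$. Under $Q_\beta$, the variance of $(\xi_1-\xi_2)^2$ is at most $C$, and those of $\log w_j$ and $\log z$ are at most $C\beta^2$.*

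The proof is in Appendix A. The quantity $A$ is the entropy cost, per coordinate, of completing a facet to an $N$-simplex. Assertion (2) says that adding one more vertex costs strictly more.

**Proposition 3.4.** *Suppose that $\mu$ has a finite fourth moment and $\ell\le Kd$. Then w.h.p. $\operatorname{Pers}_N(P')\ge c\sqrt\ell$ for the Rips filtration with $N\ge1$, and $\operatorname{Pers}_N(P')\ge c\sqrt d$ in all other cases. In every case, $\operatorname{Ext}_N(P')\ge c\sqrt d$ w.h.p.*

*Proof.* Since $\mu$ has no atoms, there is $t>0$ with $\iint e^{-t(\xi-\xi')^2}\mu(\mathrm d\xi)\mu(\mathrm d\xi')\le e^{-2K-2}$. Markov's inequality gives
$$\mathbb P(\|e_1-e_2\|^2\le d/t)\le e^{-(2K+1)d}.$$
By a union bound, w.h.p. all distances in $P'$ are at least $c\sqrt d$. This settles $N=0$. It also reduces the assertion on $\operatorname{Ext}_N$ to non-emptiness of the diagram, which follows from the bounds on $\operatorname{Pers}_N$.

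Let $N\ge1$. By Theorem 2.1 and (2.1), $|\operatorname{Pers}_N(P')-\operatorname{Pers}_N(E)|\le2L$, so we may work with $E$.

*Step 1: parameters.* Choose $\beta\in(0,\beta_0]$ with $d\,(A(\beta)+\kappa\beta^2/2)=\ell$. Then $d\beta^2\asymp\ell$. Set
$$
\gamma=\kappa d\beta^2,\qquad b^2=d\,v(\beta),\qquad \theta=\frac{\gamma}{4\beta N},\qquad \eta=d^{1/2}\ell^{1/4}.
$$
These satisfy
$$
dA(\beta)=\ell-\gamma/2,\qquad\gamma\asymp\ell,\qquad b^2\asymp d,\qquad\theta\asymp\sqrt{d\ell}=O(d),\qquad\eta=o(\theta).\tag{3.1}
$$

For a set $\tau$ of $j\le m$ points, let $\tau^{(k)}\in\mathbb R^j$ list their $k$-th coordinates, and put $W(\tau)=\prod_{k=1}^dw_j(\tau^{(k)})$. This is well defined because $w_j$ is symmetric. For subsets $\tau\subseteq\sigma$ of $E$ with fixed indices, $\mathbb EW(\tau)=1$ and $\mathbb E[W(\sigma)\mid\tau]=W(\tau)$.

Call an $m$-point set $\sigma$ *typical* if:

- (a) $|\log W(\tau)-dI_{|\tau|}|\le\ell^{3/4}$ for every non-empty $\tau\subseteq\sigma$;
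- (b) $\sum_k\log z(\sigma^{(k)})\le d\,\mathbb E_\beta\log z+\ell^{3/4}$;
- (c) all its squared edge lengths lie in $[b^2-\eta,b^2+\eta]$.

Put $Y(\sigma)=W(\sigma)\mathbf 1\{\sigma\text{ is typical}\}$. Under the measure with density $W(\sigma)$, the vectors $\sigma^{(k)}$ are independent with law $Q_\beta$. Chebyshev's inequality and Lemma 3.3(3) give $\mathbb EY(\sigma)=1-O(\ell^{-1/2})$.

*Step 2: typical simplices are abundant.* Let $\bar Y$ be the average of $Y(\sigma)$ over all $m$-point subsets of $E$. Suppose that $\tau=\sigma\cap\sigma'$ has $j\ge1$ points. Conditioning on $\tau$ and using (a),
$$
\mathbb E\,Y(\sigma)Y(\sigma')\le\mathbb E\big[W(\tau)^2\mathbf 1\{W(\tau)\le e^{dI_j+\ell^{3/4}}\}\big]\le e^{dI_j+\ell^{3/4}}\le n^je^{-\gamma/2+\ell^{3/4}} .
$$
The last step uses Lemma 3.3(1) and (3.1). Such pairs form a fraction $O(n^{-j})$ of all pairs, and disjoint pairs are independent. Hence $\operatorname{Var}\bar Y\to0$, and $\bar Y\to1$ in probability.

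*Step 3: typical simplices are isolated.* Let $\mathcal F$ consist of the typical $\sigma\subset E$ such that
$$
\frac1m\sum_{p\in\sigma}\|y-p\|^2>b^2+\theta\qquad\text{for every }y\in E\setminus\sigma.\tag{3.2}
$$
Condition on a typical $\sigma$. By the exponential Markov inequality, (b) and Lemma 3.3(2), a given other point violates (3.2) with probability at most
$$
e^{\beta N(b^2+\theta)}\prod_{k=1}^dz(\sigma^{(k)})\le e^{-dA(\beta)-\gamma+\gamma/4+\ell^{3/4}}=\frac1n\,e^{-\gamma/4+\ell^{3/4}} .
$$
So the sets outside $\mathcal F$ contribute $o(1)$ to $\mathbb E\bar Y$. With Step 2 this gives $\sum_{\sigma\in\mathcal F}W(\sigma)\ge\frac12\binom nm$ w.h.p. By (a),
$$
|\mathcal F|\ge c\,n^me^{-dI_m-\ell^{3/4}} .
$$

*Step 4: they have few facets.* Every $\tau\in\partial\mathcal F$ has $W(\tau)\ge e^{dI_{m-1}-\ell^{3/4}}$. The sum of $W$ over all $(m-1)$-point subsets of $E$ has mean at most $n^{m-1}$. Markov's inequality therefore gives $|\partial\mathcal F|\le n^{m-1}e^{-dI_{m-1}+2\ell^{3/4}}$ w.h.p. Consequently, w.h.p.
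$$
\frac{|\mathcal F|}{|\partial\mathcal F|}\ge c\,n\,e^{-dA(\beta)-3\ell^{3/4}}=c\,e^{\gamma/2-3\ell^{3/4}}>1 .
$$

*Step 5: persistence.* In the Rips filtration, the members of $\mathcal F$ are present at time $\frac12\sqrt{b^2+\eta}$. By (3.2) they have no cofaces at time $\frac12\sqrt{b^2+\theta}$. Lemma 2.3 and (3.1) yield
$$
\operatorname{Pers}_N(E)\ge\frac{\theta-\eta}{4\sqrt{b^2+\theta}}\ge c\sqrt\ell .
$$

In the Čech filtration, they are present at time $a_N\sqrt{b^2+\eta}$ by Lemma 2.2. By (c) and (3.2), every $(N+1)$-simplex containing one of them has root mean square edge length greater than $\sqrt{b^2-\eta}$. Such a simplex is absent at time $a_{N+1}\sqrt{b^2-\eta}$. Since $\eta=o(b^2)$, Lemma 2.3 gives $\operatorname{Pers}_N(E)\ge c\sqrt d$. ∎

#### 3.1.2 Larger samples

Here the noise is standard Gaussian and $\lambda=\ell/d\ge200$. Put
$$T=d\log\lambda,\qquad R=3\sqrt\ell .$$
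Then $\log\ell\le T<\ell/24$, so $T\to\infty$. In this subsection, "large $n$" refers to a threshold depending only on $L$ and $N$.

Let $f(y)=\sum_i(2\pi)^{-d/2}e^{-\|y-x_i\|^2/2}$. The *mass* $\int_Bf$ of a set $B$ is the expected number of observed points in it. Put $F=f\cdot\operatorname{vol}B(0,R)$. The mass of a ball of radius $r$ is then $(r/R)^d$ times the average of $F$ over it.

The ball $B(0,R)$ contains a cube of side $6\sqrt\lambda$, so its volume exceeds $(2\pi)^{d/2}$. Thus $F(y)\ge\exp(\ell-(\|y\|+L)^2/2)$. Together with Proposition 2.5(2), this shows for large $n$ that
$$
F\ge e^{\ell/3}\ \text{ on }B(0,\sqrt\ell),\qquad \mathbb P(\|x_i'\|>R)\le n^{-2}.\tag{3.3}
$$

**Proposition 3.5.** *With probability tending to one as $n\to\infty$, uniformly over $1\le d\le\ell/200$ and over all $x_1,\dots,x_n\in B(0,L)$,*
$$\delta(P')\le96\,T/\sqrt\ell .$$

*Proof.* The function $\log F(y)+\|y\|^2/2$ is $L$-Lipschitz, because its gradient is a convex combination of the $x_i$. For any convex combination $y=\sum t_jy_j$ we therefore have
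$$
\log F(y)-\sum_jt_j\log F(y_j)\ge\sum_jt_j\Big(\tfrac12\|y_j-y\|^2-L\|y_j-y\|\Big)\ge-\tfrac12L^2.\tag{3.4}
$$

The set $B(0,R)\cap\{F<e^{-T}\}$ has mass at most $e^{-T}$. Outside an event of probability $e^{-T}+1/n$, all observed points thus lie in $B(0,R)$ and satisfy $F\ge e^{-T}$. Assume this, and put $\eta=24T/\ell\in[24/\lambda,1)$. For $y\in\operatorname{conv}P'$ and $\|u\|\le\sqrt\ell$, (3.3) and (3.4) give, for large $n$,
$$
\log F((1-\eta)y+\eta u)\ge-T+\eta\ell/3-L^2/2\ge6T.\tag{3.5}
$$

Let $\rho=\eta\sqrt\ell/2$. Fix a deterministic cover of $B(0,R)$ by at most $(1+12/\eta)^d\le\lambda^d=e^T$ balls of radius $\rho$. Call one of them *heavy* if $F\ge e^{6T}$ on it. A heavy ball has mass at least $(\eta/6)^de^{6T}\ge e^{5T}$. By independence of the points, every heavy ball meets $P'$, except with probability at most $e^T\exp(-e^{5T})$.

Given $y\in\operatorname{conv}P'$, take a ball of the cover that contains $(1-\eta)y$. It lies in $B((1-\eta)y,\eta\sqrt\ell)$, so it is heavy by (3.5). It therefore contains an observed point, whose distance from $y$ is at most $\eta R+\eta\sqrt\ell=96T/\sqrt\ell$. ∎

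For the converse we use isolated cross-polytopes, a device of Kahle [14] in fixed dimension.

**Proposition 3.6.** *There are $K_N\ge200$ and $c>0$, depending only on $N$, with the following property. If $d\ge N+2$ and $\lambda\ge K_N$, then for both filtrations $\mathrm D_N(P')$ has w.h.p. at least $e^{T/8}$ points of persistence at least $cT/\sqrt\ell$.*

*Proof.* Set
$$
k=2N+2,\qquad\varepsilon=\frac1{208k},\qquad g=1-\sqrt{\frac N{N+1}},\qquad r=\frac{\varepsilon T}{\sqrt\ell}\le\frac{\sqrt\ell}{100}.
$$
Choose $K_N\ge200$ with $\varepsilon\log K_N\ge\max\{3,\log(16/g)\}$. Then $r/R\ge1/\lambda$ and $(g/16)^d\ge e^{-\varepsilon T}$.

*Step 1: many disjoint balls of mass $1/2$.* Take a maximal family of unit vectors $u_1,\dots,u_J$ with mutual distances greater than $\vartheta=4r/\sqrt\ell$. Note that $\vartheta\le\lambda^{-1/2}$. The closed $\vartheta$-balls around the $u_j$ cover the unit sphere, so their projections cover the unit ball of $\mathbb R^{d-1}$. Hence $J\ge\vartheta^{-(d-1)}\ge e^{T/4}$.

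By (3.3), the mass of $B(tu_j,r)$ is at least $e^{\ell/3-T}\ge1$ for $t=\sqrt\ell/2$, and at most $1/n$ for $t=4\sqrt\ell$. Choose $t_j$ in between so that $B_j=B(t_ju_j,r)$ has mass $1/2$. These balls are disjoint, since
$$\|t_iu_i-t_ju_j\|\ge\sqrt{t_it_j}\,\|u_i-u_j\|>2r.$$

*Step 2: many balls contain a cross-polytope and nothing else.* Move from the center of $B_j$ by $\pm r/4$ along each of the first $N+1$ coordinate axes. Around the resulting $k$ points place small balls of radius $gr/16$. They are disjoint and lie in $B_j$. Call $B_j$ *successful* if it contains exactly $k$ observed points, one in each small ball.

For large $n$ we have $\|\nabla\log f\|\le6\sqrt\ell$ on $B(0,5\sqrt\ell)$, so $\log f$ varies by at most $12\varepsilon T$ on $B_j$. Each small ball therefore has mass at least
$$
\tfrac12(g/16)^de^{-12\varepsilon T}\ge q:=\tfrac12e^{-13\varepsilon T}\ge\tfrac12e^{-\ell/64}.
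$$
No single index contributes much to this mass. Indeed, for large $n$,
$$
\mathbb P(x_i'\in B_j)\le\mathbb P(\|e_i\|\ge\sqrt d+\sqrt\ell/4)\le e^{-\ell/32}\le q/(2k).
$$

Now sum over the assignments of distinct indices to the small balls. At each choice the unused indices carry mass at least $q/2$. The remaining $n-k$ points all avoid $B_j$ with probability at least $1/2$. Thus
$$
\mathbb P(B_j\text{ is successful})\ge\tfrac12(q/2)^k\ge ce^{-T/16}.
$$

Let $S$ count the successful balls. Resampling one point changes $S$ by at most $2$, and only if its old or new position lies in $\bigcup_jB_j$. This union has mass $J/2$, so Proposition 2.5(4) gives $\operatorname{Var}S\le2J$. Hence $\operatorname{Var}S/(\mathbb ES)^2\le Ce^{-T/8}$, and w.h.p. $S\ge\mathbb ES/2\ge e^{T/8}$.

*Step 3: persistence.* Put $a=r/4$ and consider a successful ball. Moving vertices by at most $ga/4$ changes entry times by at most $ga/4$. In both filtrations we obtain the following.

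- Subsets with no opposite pair enter by time $(1-3g/4)a$, by Lemma 2.2.
- Opposite pairs enter no earlier than $(1-g/4)a$.
- Edges to points outside the ball enter after time $a$.

From time $(1-3g/4)a$ to time $(1-g/2)a$, the $k$ points therefore span an $N$-sphere disconnected from the rest of the complex. Different successful balls give independent classes. So at least $S$ points of the diagram have persistence at least $gr/16$. ∎

To combine the two ranges, put $\Xi=\Phi$ for the Rips filtration with $N\ge1$, and $\Xi=\Psi$ in all other cases.

**Theorem 3.7.** *Assume (S) or (G). For both filtrations, w.h.p. $\operatorname{Pers}_N(P')\asymp\Xi$ and $\operatorname{Ext}_N(P')\asymp\Psi$.*

*Proof.* Recall that $\operatorname{Pers}_N\le\operatorname{Ext}_N$. Under (S), apply Propositions 3.1 and 3.4.

Under (G), rescale so that $\nu=1$, and split the sequence according to whether $\ell\le K_Nd$. The first part satisfies (S). On the second, Lemma 2.4 and Propositions 3.5 and 3.6 give, w.h.p.,
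$$cT/\sqrt\ell\le\operatorname{Pers}_N(P')\le\operatorname{Ext}_N(P')\le384\,T/\sqrt\ell.$$
In that range $\Phi\asymp\Psi\asymp T/\sqrt\ell$. ∎

### 3.2 Distance between the original and the observed persistence diagrams

**Theorem 3.8.** *Assume (S) or (G). For both filtrations and every $N\ge0$, w.h.p.*
$$d_B(\mathrm D_N(P),\mathrm D_N(P'))\asymp\operatorname{Pers}_N(P)+\Xi .$$
*For the Čech filtration with $\ell=o(d)$, the expansion (1.1) holds w.h.p.*

*Proof.* Denote the distance by $\mathsf d$. The upper bound follows from (2.1) and Theorem 3.7. Expansion (1.1) follows from (2.1) and Proposition 3.1.

By (2.1) we also have $\operatorname{Pers}_N(P)\le2\mathsf d+C\Xi$ w.h.p. It remains to prove $\mathsf d\ge c\,\Xi$. If $\ell=O(d)$, this follows from (2.1) and Theorem 3.7, because $\Xi\to\infty$ and $\operatorname{Pers}_N(P)\le L$.

So assume (G), $\nu=1$ and $\lambda\ge K_N$. By Proposition 3.6, w.h.p. $\mathrm D_N(P')$ has at least $\lambda^{d/8}$ points of persistence at least $4\rho$, where $\rho=cT/\sqrt\ell\ge c\lambda^{-1/2}$.

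Let $P_0$ be a maximal $\rho$-separated subset of $P$. The number of points of $\mathrm D_N(P_0)$ is at most
$$|P_0|^{N+1}\le(1+2L/\rho)^{s(N+1)}\le\lambda^C,$$
which is less than $\lambda^{d/8}$ for large $d$. Every matching between $\mathrm D_N(P_0)$ and $\mathrm D_N(P')$ must then send a point of persistence at least $4\rho$ to the diagonal, at cost at least $2\rho$. Theorem 2.1 gives $d_B(\mathrm D_N(P),\mathrm D_N(P_0))\le\rho$. Hence $\mathsf d\ge\rho$. ∎

**Theorem 3.9.** *Assume (S) or (G), and suppose that $\mathrm D_N(P)\ne\emptyset$. For both filtrations, w.h.p.*
$$c\Psi-L\le d_H(\mathrm D_N(P),\mathrm D_N(P'))\le C\Psi+L .$$

*Proof.* Combine Theorem 3.7 with (2.2). ∎

### 3.3 Classification of the inconsistency by sample size

In the terminology of [12], a bottleneck error that vanishes in probability is *consistent*, and one that is unbounded in probability is *strongly inconsistent*. The remaining cases are *inconsistent*, of sub-class I, II or III according as the Hausdorff error vanishes, is bounded without vanishing, or is unbounded. For fixed $n$, the Rips filtration in positive degree falls in sub-class III whenever the original diagram is non-empty.

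**Theorem 3.10.** *Assume (G). For both filtrations and every $N\ge0$:*

1. *If $\log n=o(d^2\log^2d)$, the bottleneck error tends to infinity in probability.*
2. *If $\log n\ge c\,d^2\log^2d$, the bottleneck error is bounded in probability. So is the Hausdorff error, provided $\mathrm D_N(P)\neq\emptyset$.*
3. *If $\log n/(d^2\log^2d)\to\infty$, the bottleneck error is $\frac12\operatorname{Pers}_N(P)+o_{\mathbb P}(1)$.*

*If $\operatorname{Pers}_N(P)$ is bounded away from zero, no growth rate of $n$ gives consistency, and case 3 is of sub-class II.*

*Proof.* On the range $\lambda\le200$, both $\Phi$ and $\Psi$ tend to infinity. For $\lambda\ge200$, both have the order of $\sqrt d\,\log\lambda/\sqrt\lambda$. This expression decreases in $\lambda$. At $\lambda=t\,d\log^2d$, with $t>0$ fixed, it tends to $t^{-1/2}$.

Hence $\Phi$ and $\Psi$ diverge in case 1, are bounded in case 2, and vanish in case 3. Now apply Theorems 3.7–3.9 together with (2.1) and (2.2). ∎

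## 4 The effect of normalized PCA on large samples

Throughout this section we assume (G), and that the sample covariance matrix $\Sigma$ of $P\subset\mathbb R^s$ has eigenvalues bounded away from zero. Constants may depend on this lower bound.

### 4.1 Normalized principal component analysis

Regard point clouds as $d\times n$ matrices. Let $\mathbf P_n$ be the orthogonal projection of $\mathbb R^n$ onto $\mathbf 1^\perp$, and put $X=P'\mathbf P_n$ and $M=X^TX$. Let the columns of the $n\times s$ matrix $U$ be orthonormal eigenvectors of $M$ for its $s$ largest eigenvalues. Their span $\mathcal U\subset\mathbf 1^\perp$ is almost surely well defined.

As in [12], the compressed cloud $\hat P$ consists of the rows of $\sqrt{n-1}\,U$. Its isometry type depends only on $\mathcal U$. Rescaling $P'$ does not change $\mathcal U$, so in studying $\hat P$ we may take $\nu=1$.

Let $V$ be the $n\times s$ matrix with rows $v_i=(n-1)^{-1/2}\Sigma^{-1/2}(x_i-\bar x)$, where $\bar x$ is the mean of $P$. Then $\|v_i\|\le C/\sqrt n$, and the columns of $V$ are an orthonormal basis of the row space $\mathcal V$ of $P\mathbf P_n$. Let $\Pi$ be the orthogonal projection onto $\mathcal W=(\mathcal V\oplus\mathbb R\mathbf 1)^\perp$. Since $P\Pi=0$, the maps $X$ and $E$ agree on $\mathcal W$.

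### 4.2 The noise component of the principal subspace

**Lemma 4.1.** *With high probability, $\|\Pi u\|\ge c\|u\|$ for all $u\in\mathcal U$.*

*Proof.* The operator norm of $P$ is at most $L\sqrt n$. By Proposition 2.5(3), w.h.p.
$$
\big|\|Xu\|-\sqrt d\big|\le(L+2)\sqrt n\qquad\text{for all unit }u\in\mathbf 1^\perp.\tag{4.1}
$$

*Case $d\le n/4$.* Every $u\in\mathcal U$ has the form $X^Th$, and then $\|u\|\le(L+3)\sqrt n\|h\|$. In an orthonormal basis of $\mathcal W$, the map $\Pi X^T=\Pi E^T$ is an $(n-s-1)\times d$ standard Gaussian matrix. So w.h.p. $\|\Pi X^Th\|\ge\sqrt n\|h\|/4$ for all $h$, which proves the claim.

*Case $d>n/4$.* We work in $\mathbf 1^\perp$ and use block bidiagonalization of Gaussian matrices (see [5]). Set $\mathcal V_0=\mathcal V$. For $j=0,\dots,s-1$, define successively:

- $\mathcal Z_j$, the projection of $X\mathcal V_j$ onto $(\mathcal Z_0+\dots+\mathcal Z_{j-1})^\perp$;
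- $\mathcal V_{j+1}$, the projection of $X^T\mathcal Z_j$ onto $(\mathcal V_0+\dots+\mathcal V_j)^\perp$.

Reveal $X$ on $\mathcal V_0$, then $X^T$ on $\mathcal Z_0$, then $X$ on $\mathcal V_1$, and so on. Each subspace is determined by what was revealed earlier. By orthogonal invariance, the unrevealed block of $X$ is conditionally standard Gaussian after every step.

The maps $\mathcal Z_j\to\mathcal V_{j+1}$ are therefore given by standard Gaussian matrices of size $(n-O(1))\times s$. For $j\ge1$, the maps $\mathcal V_j\to\mathcal Z_j$ are given by standard Gaussian matrices of size $(d-O(1))\times s$. For $j=0$ the same is true of the last $d-s$ rows. By Proposition 2.5(3), w.h.p. the smallest singular values of these two kinds of maps are at least $\sqrt n/2$ and $\sqrt d/2$, respectively.

By construction, $M\mathcal V_j\subseteq\mathcal V_0+\dots+\mathcal V_{j+1}$, and the component of $M$ from $\mathcal V_j$ to $\mathcal V_{j+1}$ is the composite $\mathcal V_j\to\mathcal Z_j\to\mathcal V_{j+1}$. Let $p$ be any monic polynomial of degree $s$, and let $v\in\mathcal V$. The $\mathcal V_s$-component of $p(M)v$ equals that of $M^sv$, so
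$$\|p(M)v\|\ge(\sqrt{nd}/4)^s\|v\|.$$

Take the roots of $p$ to be the $s$ largest eigenvalues of $M$. By (4.1), the spectrum of $M$ on $\mathbf 1^\perp$ lies in an interval of length $C\sqrt{nd}$, so $p(M)$ has norm at most $(C\sqrt{nd})^s$ there. Write $u\in\mathcal U$ as $v+\Pi u$ with $v\in\mathcal V$. Since $p(M)u=0$, we get $\|v\|\le(4C)^s\|\Pi u\|$, and the claim follows. ∎

### 4.3 Collapse of the compressed persistence diagram

**Theorem 4.2.** *For both filtrations and every $N\ge0$, w.h.p.*
$$\operatorname{Ext}_N(\hat P)\le\epsilon_n:=400\,s\,\frac{\log\log n}{\sqrt{\log n}}.$$
*On this event, $\big|d_B(\mathrm D_N(P),\mathrm D_N(\hat P))-\frac12\operatorname{Pers}_N(P)\big|\le\epsilon_n$. If both diagrams are non-empty, then also $\big|d_H(\mathrm D_N(P),\mathrm D_N(\hat P))-\operatorname{Ext}_N(P)\big|\le\epsilon_n$.*

*Proof.* Let $O$ be independent of $E$ and Haar distributed on the group of orthogonal matrices fixing $\mathcal W^\perp$ pointwise. Then $PO=P$, and $O$ commutes with $\mathbf P_n$, so $XO^T$ has the law of $X$. Hence $O\mathcal U$ has the law of $\mathcal U$, and it suffices to study the rows of $\sqrt{n-1}\,OU$.

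Condition on $E$, and suppose that the event of Lemma 4.1 holds. Put $U_1=V^TU$ and $U_2=(U^T\Pi U)^{1/2}$. Both have norm at most one, and $\|U_2^{-1}\|\le C$. We have
$$OU=VU_1+(O\Pi UU_2^{-1})\,U_2 .$$
The matrix in parentheses is a uniformly random orthonormal $s$-frame in $\mathcal W$. We may realize it as $\Pi G(G^T\Pi G)^{-1/2}$, where $G$ is an $n\times s$ standard Gaussian matrix independent of $E$, with rows $g_i$.

Since $\|v_i\|\le C/\sqrt n$, the rows of $G-\Pi G=n^{-1}\mathbf 1\mathbf 1^TG+VV^TG$ are uniformly $O_{\mathbb P}(n^{-1/2})$. Moreover,
$$G^T\Pi G/(n-1)=I_s+O_{\mathbb P}(n^{-1/2}),\qquad\max_i\|g_i\|=O_{\mathbb P}(\sqrt\ell).$$
The rows of $\sqrt{n-1}\,OU$ are therefore uniformly within $O_{\mathbb P}(\sqrt{\ell/n})$ of the points
$$U_2(y_i+g_i),\qquad y_i=\sqrt{n-1}\,U_2^{-1}U_1^Tv_i .$$

The $y_i$ are determined by $E$ and bounded by a deterministic constant. Proposition 3.5, applied in dimension $s$, shows that w.h.p. the cloud $\{y_i+g_i\}$ has convexity defect at most $96s\log\ell/\sqrt\ell$. Applying $U_2$ does not increase the defect, and the approximation adds $O_{\mathbb P}(\sqrt{\ell/n})$. Thus $\delta(\hat P)\le\epsilon_n/4$ w.h.p. Lemma 2.4, (2.1) and (2.2) complete the proof. ∎

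## 5 Discussion

Table 1 lists the bottleneck error for Gaussian noise. In its last three rows, normalized PCA replaces each entry by $\frac12\operatorname{Pers}_N(P)+o_{\mathbb P}(1)$, under the covariance assumption of Section 4.

**Table 1.** The bottleneck error as $d\to\infty$, with $\ell=\log n$.

| Sample size | Rips, $N\ge1$ | Čech, and Rips with $N=0$ |
|---|---|---|
| $n$ fixed [12] | $O_{\mathbb P}(1)$ | order $\sqrt d$ |
| $1\ll\ell=O(d)$ | order $\sqrt\ell$ | order $\sqrt d$ |
| $d\ll\ell\ll d^2\log^2d$ | order $d\log(\ell/d)/\sqrt\ell$ | order $d\log(\ell/d)/\sqrt\ell$ |
| $\ell\gg d^2\log^2d$ | $\frac12\operatorname{Pers}_N(P)+o_{\mathbb P}(1)$ | $\frac12\operatorname{Pers}_N(P)+o_{\mathbb P}(1)$ |

Three questions remain.

1. For $1\ll\log n\ll d$ and $N\ge1$, we have found the order of the Rips error but not its leading constant.
2. For $\log n\gg d$, our proofs use the Gaussian density. We do not know the analogue of the threshold $d^2\log^2d$ for general noise.
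3. Section 4 relies on orthogonal invariance, and so does not cover non-Gaussian noise.

## Appendix A. Proof of Lemma 3.3

### A.1 Entropies of the marginals

Put $I_0=0$. The difference $I_j-I_{j-1}$ is the mean relative entropy, with respect to $\mu$, of the conditional law of $\xi_j$ given $\xi_1,\dots,\xi_{j-1}$. By exchangeability we may replace $\xi_j$ by $\xi_m$. Relative entropy is non-negative and convex, so conditioning on more variables can only increase this mean. Hence $0\le I_j-I_{j-1}\le A$, which gives
$$I_j\le jA,\qquad 0\le I_m/m\le A\le I_m .$$

Let $p_\varepsilon=\mu^{\otimes m}(H\le\varepsilon)$. It is positive for $\varepsilon>0$, and tends to zero with $\varepsilon$ because $\mu$ has no atoms. For fixed $\varepsilon$,
$$Q_\beta(H>2\varepsilon)\le e^{-\beta\varepsilon}/p_\varepsilon\to0\qquad(\beta\to\infty).$$
Relative entropy does not increase on passing to a two-set partition, so
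$$I_m\ge Q_\beta(H\le2\varepsilon)\log(1/p_{2\varepsilon})-\log2 .$$
It follows that $A(\beta)\to\infty$. Fix $\beta_0$ with $A(\beta_0)\ge K$, and from now on let $\beta\le\beta_0$.

Using $\log x\le x-1$ and $0\le1-e^{-\beta H}\le\beta H$, we obtain
$$
A\le I_m\le\mathbb E_0w_m^2-1=Z_\beta^{-2}\operatorname{Var}_0(e^{-\beta H})\le Z_{\beta_0}^{-2}\beta^2\,\mathbb E_0H^2 .
$$
This proves (1).

### A.2 Variances and continuity

For fixed $\xi$, define
$$
h_i(\zeta)=\sum_{j\ne i}(\zeta-\xi_j)^2,\qquad\bar h=\frac1m\sum_ih_i,\qquad z_i(\xi)=\int e^{-\beta h_i}\,\mathrm d\mu .
$$
Then $z(\xi)=\int e^{-\beta\bar h}\,\mathrm d\mu$. By Jensen's inequality, each of $\log(Z_\beta w_j)$, $\log z_i$ and $\log z$ lies in $[-C\beta(1+\|\xi\|^2),0]$. Also $w_m\le Z_{\beta_0}^{-1}$.

The finite fourth moment now gives the variance bounds in (3). Dominated convergence shows that $A$, $v$, $\mathbb E_\beta\log z_i$ and $\mathbb E_\beta\log z$ are continuous on $[0,\beta_0]$. Since $Q_\beta(\xi_1=\xi_2)=0$, the function $v$ is positive there. This completes (3).

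### A.3 The cost of one more vertex

We have $w_m/w_{m-1}=e^{-\beta h_m(\xi_m)}/z_m$, and hence $A=-\beta Nv-\mathbb E_\beta\log z_m$. By exchangeability,
$$\beta Nv+\mathbb E_\beta\log z=-A-\Gamma(\beta),$$
where
$$\Gamma(\beta)=\mathbb E_\beta G_\beta,\qquad G_\beta(\xi)=\frac1m\sum_i\log z_i(\xi)-\log z(\xi).$$
It remains to prove $\Gamma(\beta)\ge\kappa\beta^2$.

Hölder's inequality gives $G_\beta\ge0$. For $\beta>0$, equality requires each $h_i-\bar h$ to be constant $\mu$-almost everywhere. With $\bar\xi=m^{-1}\sum_j\xi_j$,
$$h_i(\zeta)-\bar h(\zeta)=2\zeta(\xi_i-\bar\xi)+\text{a term independent of }\zeta .$$
So equality forces $\xi_1=\dots=\xi_m$, an event of $Q_\beta$-probability zero. Thus $\Gamma(\beta)>0$ for $\beta>0$.

For non-negative $h\in L^2(\mu)$, as $\beta\downarrow0$,
$$\log\int e^{-\beta h}\,\mathrm d\mu=-\beta\int h\,\mathrm d\mu+\tfrac12\beta^2\operatorname{Var}_\mu h+o(\beta^2).$$
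The linear terms cancel in $G_\beta$. For every $\xi$ we get
$$
\frac{G_\beta(\xi)}{\beta^2}\longrightarrow\frac1{2m}\sum_i\operatorname{Var}_\mu(h_i-\bar h)=\frac{2\nu}m\sum_i(\xi_i-\bar\xi)^2 .
$$
Since $w_m\to1$ pointwise, Fatou's lemma gives $\liminf_{\beta\downarrow0}\Gamma(\beta)/\beta^2\ge2\nu^2N/m>0$. The function $\Gamma(\beta)/\beta^2$ is also continuous and positive on $(0,\beta_0]$. Its infimum $\kappa$ is therefore positive, which proves (2). ∎
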